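# On Robust Boundedness of Forced Navier–Stokes Dynamics in Homogeneous Shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trapping condition of Schlegel and Noack certifies boundedness of systems with an energy-preserving quadratic nonlinearity. Liao, Hemati and Seiler showed with a three-state model that the condition is not necessary. We study its necessity for the three-dimensional Navier–Stokes equations in a sheared periodic cube, where the condition holds up to Reynolds number 2 and the linearized flow is always stable. For every larger Reynolds number, we construct a periodic modulation of the shear and a fixed smooth periodic force for which exact solutions grow exponentially. The modulated shear pauses briefly, but its accumulated strain is arbitrarily close to that of steady shear. The growth rate is arbitrarily close to the energy bound. For steady shear, we show that no bound on the velocity that is linear in the force holds above the same threshold. Such bounds also fail between porous cylinders with a large steady inflow. Boundedness of unforced steady shear remains open.

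## 1 Introduction

Models of incompressible flow often take the form
$$\dot x=c+Lx+\phi(x),\qquad x^\top\phi(x)=0,\tag{1}$$
with $\phi$ quadratic. Schlegel and Noack [1] showed that (1) is bounded if some shift of the origin makes the symmetric part of the linearization negative definite. This test is a semidefinite program [2], and it extends to weighted energies [3]. Its counterpart for the Navier–Stokes equations is Hopf's background flow method [4].

The semidefinite version of the test was also proposed in [1] as a necessary condition. Liao, Hemati and Seiler [5] confirmed necessity for two states and refuted it for three. Their counterexample fails the test for every shift, yet it has a quartic Lyapunov function. Higher-degree functionals also improve on the energy method for the stability of some flows [6]. It is therefore natural to ask whether the Navier–Stokes nonlinearity keeps a flow bounded when no shift works.

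Homogeneous shear is the basic test case. Shifts do not help, every Fourier mode eventually decays, and simulations reach a statistically stationary state [7]. A second test case is flow with net flux through a boundary component. There Hopf's shift need not exist [8, 9], although the steady planar problem is solvable [10]. The results in [8, 9] exclude one method of proof. They do not say whether the resulting energy estimate is false.

This paper makes two contributions.

1. For the sheared cube, the trapping condition is necessary for boundedness that is robust to periodic forcing and to uniformly small changes of the strain. When the condition fails, there are exact solutions that grow at almost the rate allowed by the energy inequality.
2. For steady shear, the same condition is necessary for an estimate of Hopf's type, linear in the force. That estimate is also false for large radial inflow between axially periodic cylinders.

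The proofs use several earlier ideas. Sheared plane waves go back to Kelvin and Orr, and they solve the nonlinear equations [11]. Recycling their transient growth is the transition scenario of [12]. Rowan [13] transferred a diffusing scalar exactly between certain Fourier modes by a Newton iteration. We need a version with arbitrarily small loss, and our iteration follows the pattern of [13, 14]. Section 4 combines short-wave asymptotics [15] with the use of oscillations to supply a stress [16]. Related constructions are Shnirelman's control of parallel flows by small forces [17] and the shear-amplified pulses in [18].

Section 2 gives the setting and the main theorem. Section 3 treats modulated shear, and Section 4 treats steady flows. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Dynamics in a Sheared Box

A *strain history* is a smooth nondecreasing function $s$ with $s(0)=0$ and $s(t+1)=s(t)+1$. Steady shear is the case $s(t)=t$. A fluctuation $v$ about the imposed mean flow $\dot s\,x_2e_1$ satisfies
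$$\partial_tv+\dot s\,(x_2\partial_1v+v_2e_1)+v\cdot\nabla v+\nabla p=\nu\Delta v+f,\qquad \nabla\cdot v=0.\tag{2}$$
The Reynolds number is $1/\nu$. At time $t$, all fields have the spatial periods $2\pi e_1$, $2\pi(s(t)e_1+e_2)$ and $2\pi e_3$. Both $v$ and $f$ have zero mean. The period lattice repeats after unit time, so (2) is a time-periodic system whenever $f$ is 1-periodic.

The admissible wave vectors are
$$k=(j_1,\;j_2-s(t)j_1,\;j_3),\qquad j\in\mathbb Z^3\setminus\{0\}.\tag{3}$$
They satisfy $|k|\ge1$ and $(\partial_t+\dot s\,x_2\partial_1)(k\cdot x)=0$.

We write $\|\cdot\|$ for the $L^2$ norm. The quantity $\|f\|_{-1}$ is the supremum of $\int f\cdot\varphi$ over divergence-free, mean-zero $\varphi$ with $\|\nabla\varphi\|\le1$. The size of a force is
$$\|f\|_*:=\sup_{t\ge0}\Big(\int_t^{t+1}\|f\|_{-1}^2\Big)^{1/2}.$$

### 2.2 Boundedness

We state the definitions for smooth solutions. All solutions constructed below are smooth and global, so the regularity problem plays no role.

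**Definition 1.** System (2) is *bounded* if there are a constant $\beta$ and a function $T$ such that every solution obeys $\|v(t)\|\le\beta$ for $t\ge T(\|v(0)\|)$, as long as it exists. Homogeneous shear is *robustly bounded* if, for some $\varepsilon>0$, system (2) is bounded for every smooth 1-periodic force and every history with $\sup|s(t)-t|\le\varepsilon$.

**Definition 2.** The system has *finite gain* if there is a constant $C$ such that
$$\limsup_{t\to\infty}\|v(t)\|\le C(1+\|f\|_*)$$
for every smooth force and every global solution.

### 2.3 Sufficient Theorem for Boundedness

For steady shear, the optimal value of the trapping program in [2, 5] becomes
$$a^*:=\inf_m\ \sup_{\|v\|=1}\Big[-\int v_1v_2-\nu\|\nabla v\|^2-\int v\cdot(v\cdot\nabla m)\Big],$$
where $m$ and $v$ are smooth, divergence-free and of zero mean.

**Theorem 1.** *The optimal value is $a^*=\frac12-\nu$. If $a^*<0$, then homogeneous shear is robustly bounded, and (2) has finite gain for every history. If $a^*\ge0$ and $\|f\|_*<\infty$, then the exponential growth rate of $\|v\|$ is at most $a^*$.*

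*Proof.* The choice $m=0$ gives $a^*\le\frac12-\nu$. The field $(e_2-e_1)\sin x_3$ satisfies $v\cdot\nabla v=0$. After normalization, it therefore attains this value for every $m$.

For $0<\nu'<\nu$, the energy identity and $|k|\ge1$ give
$$\frac{d}{dt}\|v\|^2\le(\dot s-2\nu')\|v\|^2+\frac{\|f\|_{-1}^2}{2(\nu-\nu')}.$$
Since $|s(t)-t|\le1$, the other claims follow from Grönwall's inequality with $\nu'$ close to $\nu$. ∎

### 2.4 Necessary Theorem for Boundedness

The main result is the following converse.

**Theorem 2.** *Let $0<\nu<\frac12$, so that $a^*>0$.*

*(a) Let $0<\varepsilon<a^*$. There exist a history with $\sup|s(t)-t|\le\varepsilon$, a number $\gamma>a^*-\varepsilon$, and smooth 1-periodic fields $f,b,V$ with $V(0)\neq0$, such that*
$$v=b+Ae^{\gamma t}V$$
*solves (2) with the force $f$ for every $A\in\mathbb R$.*

*(b) For $s(t)=t$, there are smooth 1-periodic solutions $v_n$, with smooth forces $f_n$, such that*
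$$\frac{\min_t\|v_n(t)\|}{1+\|f_n\|_*}\to\infty .$$

*Hence robust boundedness implies $a^*\le0$, and so does finite gain for steady shear.*

The force in (a) depends on $\nu$ and $\varepsilon$ and need not be small. The strain $s$ is close to $t$, but the rate $\dot s$ is not uniformly close to 1.

### 2.5 Problem Statement and Overview

Theorem 2 does not come from a linear instability of the shear. Consider one mode of the unforced linearized equation, and remove its viscous factor. Its amplitude obeys
$$d\hat v/ds=\hat v_2\,(2k_1k/|k|^2-e_1).$$
Thus $|k|^2\hat v_2$ is constant and $|d\hat v/ds|=|\hat v_2|$. Since $|k(0)|\le(1+s)|k(s)|$, linearized solutions satisfy
$$\|v(t)\|\le(1+s(t))^3e^{-\nu t}\|v(0)\|$$
for every history and every $\nu>0$.

The growth in (a) also needs three space dimensions. In planar flow, uniform shear produces no enstrophy, so robust boundedness holds for every $\nu>0$.

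The task is therefore to make the nonlinearity return a decaying wave to a growing orientation, using a force much smaller than the wave.

## 3 Analysis of Modulated Shear

We alternate between two plane waves. Both gain energy when their velocity points near $e_2-e_1$, and the shear turns their velocities in opposite senses. While the shear pauses, a stirring flow converts one wave into the other. The wave is passive during stirring, so the force does not depend on its amplitude.

### 3.1 Exact Solutions

**Lemma 1.** *Let $g(y,t)$ be odd and $2\pi$-periodic in $y$, and let $\rho$ be a constant. The following fields solve (2) with $f=0$.*

*(i) The streak $v=\rho\,(\sigma e_1+e_2)\,g(x_3,t)$, where $\dot\sigma=-\dot s$ and $g_t=\nu g_{yy}$.*

*(ii) The Orr wave $v=\rho\,(1+\sigma^2)^{-1}(\sigma e_1+e_2)\,g(k\cdot x,t)$. Here $\sigma=s-j/N$ for integers $j$ and $N\ge1$, $k=N(1,-\sigma,0)$, and $g_t=\nu|k|^2g_{yy}$.*

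*Proof.* In both cases $v\cdot\nabla v=0$. In (i), the term containing $\dot\sigma$ cancels $\dot s\,v_2e_1$.

In (ii), $k=(N,j-Ns,0)$ is admissible. The vector $P=(\sigma,1,0)/(1+\sigma^2)$ satisfies
$$\frac{dP}{d\sigma}+P_2e_1=\frac{2(1,-\sigma,0)}{(1+\sigma^2)^2}.$$
This is parallel to $k$. Since $g$ has zero mean, the remaining term is a periodic pressure gradient. ∎

Now suppose that $s$ is constant on a time interval. Let $(y_1,y_2)\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ denote the phases $k\cdot x$ and $x_3$, in either order. Their gradients are orthogonal to each other and to $h=\sigma e_1+e_2$.

Given a stream function $\psi(y,t)$, write $\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ and set
$$b=\sum_{i=1}^2(\nabla^\perp\psi)_i\frac{\nabla y_i}{|\nabla y_i|^2},\qquad f=\partial_tb+b\cdot\nabla b-\nu\Delta b.\tag{4}$$
The field $b$ is divergence-free, and both fields have zero mean. Nothing varies along $h$. Hence $v=b+W(y,t)h$ solves (2) whenever
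$$\partial_tW+\nabla^\perp\psi\cdot\nabla W=DW,\qquad D=d_1\partial_1^2+d_2\partial_2^2,\tag{5}$$
with $d_i=\nu|\nabla y_i|^2$. Equation (5) is linear in $W$, and $f$ does not involve $W$.

Let $X$ be the space of profiles $g=\sum_{j\ge1}g_j\sin jy$ with norm $|g|_X^2=\sum j^4g_j^2$. Define
$$B_r=\{g\in X:|g-\sin|_X\le r\},\qquad P_\kappa=e^{\kappa(\partial_y^2+1)}.$$
For $\kappa>0$, the operator $P_\kappa$ is compact, has norm one and fixes $\sin y$.

The next lemma moves a profile exactly from one phase to the other. Its proof is in Appendix A.

**Lemma 2.** *Let $d_1,d_2,\delta>0$ and $0<\tau\le1$. There is a continuous map $\mathcal R:B_{1/5}\to X$ with*
$$|\mathcal Rg-P_{d_2\tau}g|_X\le\delta$$
*and the following property. For each $g\in B_{1/5}$ there is a smooth $\psi$, compactly supported in $0<t<\tau$, for which (5) carries $W(0)=g(y_1)$ to*
$$W(\tau)=e^{-d_2\tau}(\mathcal Rg)(y_2).$$

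### 3.2 Proof of Theorem 2(a)

Define
$$\Gamma_N=\frac{2}{1+(1-\frac1{2N})^2}.$$
Then $N\log\Gamma_N\to\frac12$. Fix $N\ge1/\varepsilon$ such that $N\log\Gamma_N>\frac12-\frac\varepsilon3$.

**The cycle.** For $i=0,\dots,N-1$, divide the time interval $[i/N,(i+1)/N]$ into four stages. Each of the first three lasts a time $\tau<1/(4N)$. The cycle starts from a streak with $\sigma=-1$.

1. Hold $s=i/N$. Use Lemma 2 to turn the streak into the Orr wave with $j=i+N$, which also has $\sigma=-1$.
2. Increase $s$ by $1/(2N)$. By Lemma 1(ii), $\sigma$ becomes $-1+1/(2N)$, and the coefficient of $\sigma e_1+e_2$ is multiplied by $\Gamma_N$.
3. Hold $s$ fixed. Use Lemma 2 to turn the Orr wave into a streak with the same $\sigma$.
4. Increase $s$ by $1/(2N)$. By Lemma 1(i), $\sigma$ returns to $-1$ and the coefficient is unchanged.

Take $\dot s\ge0$ smooth and supported inside stages 2 and 4. This defines a history with $|s(t)-t|\le1/N$.

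Let $\kappa=\nu\int_0^1|k|^2dt$, where $k$ is the wave vector of the current wave, or of the target wave during a pause. We have $1\le|k|^2\le2N^2$ in stages 1 and 2, and $|k|=1$ otherwise. Thus
$$\nu\le\kappa\le\nu+4\nu N^3\tau .$$
Fix $\tau$ so that $\kappa<\nu+\frac\varepsilon3$.

**The return map.** Start from $v(0)=(e_2-e_1)g(x_3)$ with $g\in B_{1/10}$. Use one tolerance $\delta$, with $2N\delta\le1/10$, in all $2N$ applications of Lemma 2. The normalized profiles then stay in $B_{1/5}$, and
$$v(1)=\Gamma_N^N\,e^{-\kappa}\,(e_2-e_1)(\mathcal Mg)(x_3),\qquad|\mathcal Mg-P_\kappa g|_X\le2N\delta .$$
The map $\mathcal M$ is continuous. Its last factor is a heat semigroup, so its image is relatively compact in $X$ and consists of smooth functions.

Consider the closed convex set $\mathcal K=\{g\in B_{1/10}:g_1=1\}$. On this set $|(\mathcal Mg)_1-1|\le2N\delta$. Moreover, $P_\kappa$ multiplies every higher harmonic by at most $e^{-3\nu}$. Therefore
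$$\Big|\frac{\mathcal Mg}{(\mathcal Mg)_1}-\sin\Big|_X\le\frac{e^{-3\nu}/10+2N\delta}{1-2N\delta}\le\frac1{10}$$
for small $\delta$. Schauder's theorem gives a smooth $g\in\mathcal K$ with $\mathcal Mg=\mu g$ and $\mu\ge1-2N\delta$. We take $\delta$ small enough that also $\log\mu>-\frac\varepsilon3$.

**The growing solution.** Fix the stream functions belonging to this $g$, and repeat them with period one. By (4), they define smooth periodic fields $b$ and $f$ that vanish outside the pauses.

Near each junction between stages, $\dot s=0$ and $b=0$. The two adjacent descriptions then reduce to the same heat equation, so $v$ is smooth.

The field $v-b$ obeys a linear equation in every stage. It is multiplied by $e^\gamma$ in each period, where
$$\gamma=N\log\Gamma_N-\kappa+\log\mu>a^*-\varepsilon .$$
Set $V=e^{-\gamma t}(v-b)$. By linearity, $b+Ae^{\gamma t}V$ solves (2) with the same force for every $A$. ∎

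**Remark.** Large shear rates are used only to approach the sharp constants. Take $N=1$, and let stages 2 and 4 each last almost $\frac12$, with $0\le\dot s\le1+\varepsilon$. The proof then gives $\gamma$ arbitrarily close to $\log\frac85-\frac{31}{24}\nu$. For $\nu\le0.36$, it is thus enough to interrupt a nearly constant shear by two short pauses per period.

## 4 Analysis of Steady Flows

Without pauses, we hold a large parallel flow in place by the Reynolds stress of short waves. These waves draw almost all of their energy from the parallel flow, so the force only has to seed them.

### 4.1 Layered Fields

We treat two geometries together.

- **Box.** This is (2) with $s(t)=t$. Put $U=x_2e_1$, $r=x_3$ and $e_r=e_3$.
- **Cylinder.** The domain is $1<r<r_1$ in cylindrical coordinates $(r,\vartheta,z)$, with period $2\pi$ in $z$. The base flow is the steady inflow $U=-(F/r)e_r$. The fluctuation vanishes on both walls. The test fields in $\|\cdot\|_{-1}$ also vanish there, in place of having zero mean.

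In both cases the fluctuation obeys
$$\partial_tv+\mathcal Lv+v\cdot\nabla v+\nabla p=f,\qquad \mathcal Lv:=U\cdot\nabla v+v\cdot\nabla U-\nu\Delta v.\tag{6}$$

A field is *layered* if its Cartesian or cylindrical components, respectively, depend on position only through $r$. It is *tangential* if it is orthogonal to $e_r$. Write $a=a_re_r+a_{\tan}$. Layered fields parallel to $e_r$ contribute nothing to $\|\cdot\|_{-1}$.

For tangential layered $q$, define $\operatorname{Div}q=\operatorname{div}(e_r\otimes q+q\otimes e_r)$. This equals $q'$ in the box and
$$r^{-2}(r^2q_\vartheta)'e_\vartheta+r^{-1}(rq_z)'e_z$$
in the cylinder. In both cases $\|\operatorname{Div}q\|_{-1}\le2\|q\|$.

To a tangential layered field $w$ we associate two tangential vectors $S$ and $Z$. In the box, $S=Z=w'$. In the cylinder, with $w=r\Omega e_\vartheta+w_ze_z$, they are
$$S=r\Omega'e_\vartheta+w_z'e_z,\qquad Z=S+2\Omega e_\vartheta .$$
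For every layered $a$, direct calculation gives
$$w\cdot\nabla a+a\cdot\nabla w=a_rZ-\big((Z-S)\cdot a\big)e_r.\tag{7}$$

### 4.2 Stress Supplied by Pulses

Fix $r$. A *pulse* consists of a tangential vector $k\ne0$ and a smooth, compactly supported function $a(\theta)\in\mathbb R^3$ orthogonal to
$$\xi(\theta)=k-\theta(k\cdot S)e_r .$$
Its *defect* $d$ is the orthogonal projection onto $\xi^\perp$ of
$$\partial_\theta a+a_rZ-\big((Z-S)\cdot a\big)e_r+\nu|\xi|^2a.\tag{8}$$
Its *stress* and *cost* are
$$q=-\frac12\int a_ra_{\tan}\,d\theta,\qquad\mathcal C=\int\frac{|d|^2}{|\xi|^2}\,d\theta .$$
Both are quadratic in $a$. The next lemma says that a stress which extracts energy from $w$ is almost free.

**Lemma 3.** *Suppose that $S\cdot Z\neq0$. Every tangential vector $\Sigma$ with $\Sigma\cdot S>0$ is the total stress of two pulses whose total cost is arbitrarily small.*

*Proof.* Choose a tangential orthonormal pair $(n_0,h_0)$ with $n_0$ parallel to $Z$ and $S\cdot n_0<0$. Rotate it slightly to $(n,h)$, and put
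$$\omega=-S\cdot n,\qquad\beta=\frac{Z\cdot h}{\omega},\qquad\alpha=\frac{(Z-S)\cdot h}{\omega}.$$
The parameter $\beta$ can take any small nonzero value. As $\beta\to0$, $\alpha$ stays bounded, $\omega$ has a positive limit, and $h-h_0=O(\beta)$.

Set $T=\beta^{-2}$, $\ell=\log(1/|\beta|)$ and $\sigma=\omega\theta$. Take $k=Kn$ with $\nu K^2=\omega T^{-3}$, so that $\xi=K(n+\sigma e_r)$. Consider
$$a^0=\frac{\zeta}{1+\sigma^2}(e_r-\sigma n)+\eta h .$$
Pair (8) with $e_r-\sigma n$ and with $h$. This shows that the inviscid part of the defect vanishes when
$$\zeta'=\alpha\eta,\qquad\eta'=-\frac{\beta\zeta}{1+\sigma^2},$$
where primes denote $d/d\sigma$. Solve these equations with $\zeta(-2T)=1$ and $\eta(-2T)=0$.

Let $H(\sigma)=\frac\pi2+\arctan\sigma$ and $\sigma_+=\max(\sigma,0)$. On $[-2T,T^2]$, as long as $|\eta|\le2|\beta|H$, successive integration gives
$$\zeta=1+O\big(|\beta|(\ell+\sigma_+)\big),\qquad\eta=-\beta\big(H-H(-2T)\big)+O(\beta^2\ell H).\tag{9}$$
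For small $\beta$, this improves the assumed bound. Hence (9) holds on the whole interval.

Now set $a=\chi Ea^0$, where
$$E=\exp\big(-(\sigma+\sigma^3/3)/T^3\big).$$
The smooth cutoff $0\le\chi\le1$ is supported in $[-2T,T^2]$, equals one on $[-T,T^2-T]$, and satisfies $|\chi'|\le2/T$. The factor $E$ cancels the viscous term, so $d=\omega\chi'Ea^0$.

On $[-2T,-T]$ we have $|a^0|=O(T^{-1})$, $E=O(1)$ and $|\xi|^2\asymp T^{-1}$. On $[T^2-T,T^2]$ the factor $E$ is exponentially small. Thus
$$\mathcal C=O(T^{-2})=O(\beta^4).$$

It remains to find the stress. By (9) and dominated convergence,
$$q\cdot h=-\frac1{2\omega}\int\frac{\chi^2E^2\zeta\eta}{1+\sigma^2}\,d\sigma=\frac{\pi^2\beta}{4\omega}\,(1+o(1)).$$
Pairing (8) with $a$ and integrating gives
$$2q\cdot S=\int\nu|\xi|^2|a|^2d\theta-\int a\cdot d\;d\theta .$$
The first integral equals
$$T^{-3}\int\chi^2E^2\big(\zeta^2+(1+\sigma^2)\eta^2\big)d\sigma .$$
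By (9), it is $O(\beta^2)$, and the interval $[T,2T]$ contributes at least a fixed positive multiple of $\beta^2$. The second integral is $O(|\beta|^3)$ by the Cauchy–Schwarz inequality. In particular, $q=O(\beta)$.

The parameters $\pm\beta$, with $\beta>0$, therefore give stresses $q_\pm$ with
$$q_\pm\cdot S\asymp\beta^2,\qquad\pm\,q_\pm\cdot h_0\asymp\beta .$$
The vectors $S$ and $h_0$ are independent, and $\Sigma\cdot S>0$. By Cramer's rule, $\Sigma=\mu_+q_++\mu_-q_-$ with $0<\mu_\pm=O(\beta^{-2})$ for small $\beta$. Multiply the two amplitudes by $\sqrt{\mu_\pm}$. The total cost is then $O(\beta^2)$. ∎

The following lemma assembles pulses into solutions.

**Lemma 4.** *Let $w\neq0$ and $\Sigma$ be smooth tangential layered fields with $\mathcal Lw=\operatorname{Div}\Sigma$. Assume that $w$ has zero mean in the box, or vanishes on the walls in the cylinder. Assume also that $\Sigma\cdot S>0$ and $S\cdot Z\ne0$ for all but finitely many $r$.*

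*Then, for each $\delta>0$, there are arbitrarily large $A$ for which (6) has a smooth 1-periodic solution with*
$$\sup_t\|v-Aw\|=O(A^{1/2}),\qquad\|f\|_*\le\delta A .$$
*The implied constant may depend on $\delta$.*

*Proof.* **Choice of pulses.** Fix $\epsilon>0$. At each nonexceptional interior value $r_0$, Lemma 3 gives two pulses with total stress $\Sigma(r_0)$ and total cost below $\epsilon^2$.

Extend these pulses to nearby $r$. Extend $k$ as the gradient of a real linear function of $(x_1,x_2)$ or of $(\vartheta,z)$. Extend $a$ by freezing its components and projecting onto $\xi^\perp$. On a neighborhood of $r_0$, the cost stays below $\epsilon^2$ and the stress stays within $\epsilon$ of $\Sigma$.

Finitely many disjoint intervals, each inside such a neighborhood, cover all but an arbitrarily small set of values of $r$. Multiply the pulses by cutoffs in $r$ supported in these intervals. We obtain a finite family, supported away from the walls, with
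$$\Big\|\Sigma-\sum q\Big\|\le C\epsilon,\qquad\int\sum\mathcal C\,dx\le C\epsilon^2.\tag{10}$$
Here $C$ is independent of $\epsilon$.

Translate the pulses in $\theta$ into disjoint subintervals of some interval $(0,\Theta)$. Multiply their amplitudes by $\sqrt\Theta$ and repeat with period $\Theta$. We keep the names $a,\xi,d$ for the resulting functions of $(r,\theta)$.

The field $R=\frac12a_ra_{\tan}$ has $\theta$-average $\bar R=-\sum q$. Hence
$$w_1(r,\theta)=-\int_0^\theta\operatorname{Div}(R-\bar R)\,d\theta'$$
is periodic, tangential and layered. All these objects are now fixed, and the $O$-constants below may depend on them.

**The velocity.** Take $A=\lambda^2\in\Theta\mathbb N$ and $\theta=At$. Consider one occurrence of a pulse in $0<t<1$, and let $t_0$ be the time at which its $\xi$ equals $k$.

By rounding to integers, choose an admissible phase $\Phi_0$ with $\nabla\Phi_0(t_0)=\lambda k+O(1)$. In the cylinder, $\Phi_0$ is an integer combination of $\vartheta$ and $z$. In the box, it is the phase of a wave vector (3) with $j_3=0$. Set
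$$\Phi=\Phi_0-A(t-t_0)\,w\cdot\nabla\Phi_0(t_0).$$
The pulse lasts a time $O(1/A)$. Throughout that time,
$$\nabla\Phi=\lambda\xi+O(1),\qquad\big(\partial_t+(U+Aw)\cdot\nabla\big)\Phi=O(\lambda).\tag{11}$$
The remainders are layered, and their $r$-derivatives obey the same bounds.

Define
$$\tilde v=\operatorname{curl}\Big(\frac{a\times\xi}{|\xi|^2}\sin\Phi\Big),\qquad v=Aw+w_1+\tilde v,$$
and extend with period one in $t$. This field is smooth, divergence-free and satisfies the boundary conditions. Also $v-Aw=O(\lambda)$. Define $f$ by (6) with $p=0$.

**The force.** Let $\mathrm{Osc}(\lambda^j)$ denote a sum of terms $Q\cos i\Phi$ and $Q\sin i\Phi$ with $i\in\{1,2\}$, where $Q$ is layered and is $O(\lambda^j)$ together with its $r$-derivatives. Integration by parts along $\nabla\Phi$ shows that such a sum has $\|\cdot\|_{-1}=O(\lambda^{j-1})$. Integrating the remainder by parts once more gives
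$$\|\lambda^3d\cos\Phi\|_{-1}\le A\,\big\|d/|\xi|\big\|+O(\lambda).\tag{12}$$

We have $\tilde v=\lambda a\cos\Phi+\mathrm{Osc}(1)$. The coefficients of the last term have time derivatives of size $O(\lambda^2)$. By (7) and (11), the expression
$$\partial_t\tilde v+\mathcal L\tilde v+A(w\cdot\nabla\tilde v+\tilde v\cdot\nabla w)$$
equals $\lambda^3\cos\Phi$ times (8), plus $\mathrm{Osc}(\lambda^2)$.

Write (8) as $d+\varpi\xi$ with a scalar $\varpi$. The second part is a gradient to leading order:
$$\lambda^3\varpi\xi\cos\Phi=\nabla(\lambda^2\varpi\sin\Phi)+\mathrm{Osc}(\lambda^2).$$

For the quadratic term,
$$\tilde v\otimes\tilde v=\tfrac A2\,a\otimes a\,(1+\cos2\Phi)+O(\lambda).$$
Since $a\cdot\nabla\Phi=O(1)$, the divergence of the term containing $\cos2\Phi$ is $\mathrm{Osc}(\lambda^2)$. The divergence of $\frac A2a\otimes a$ is $A\operatorname{Div}R$ plus a layered field parallel to $e_r$. Adding $\partial_tw_1$ replaces $R$ by $\bar R$.

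The self-advection of $Aw+w_1$ is layered and parallel to $e_r$. The remaining terms are $A\mathcal Lw=A\operatorname{Div}\Sigma$, $\mathcal Lw_1$ and $\operatorname{div}(w_1\otimes\tilde v+\tilde v\otimes w_1)$. The last two are $O(\lambda)$ in $\|\cdot\|_{-1}$. Altogether,
$$\big\|f-A\operatorname{Div}(\Sigma+\bar R)-\lambda^3d\cos\Phi\big\|_{-1}=O(\lambda).$$
By (10) and (12), $\|f\|_*\le C\epsilon A+O(A^{1/2})$. Choose $\epsilon$ small and then $A$ large. ∎

### 4.3 Proof of Theorem 2(b)

In the box, take
$$w=(e_2-e_1)\sin x_3,\qquad\Sigma=-\big(e_1+\nu(e_2-e_1)\big)\cos x_3 .$$
Then $\mathcal Lw=\operatorname{Div}\Sigma$, and
$$\Sigma\cdot S=(1-2\nu)\cos^2x_3,\qquad S\cdot Z=2\cos^2x_3 .$$
For $\nu<\frac12$, both are positive except at two values of $x_3$. Apply Lemma 4 with $\delta=1/n$ and $A$ sufficiently large. ∎

### 4.4 A Wall-Bounded Example

The same lemma applies to a flow with steady Dirichlet data and nonzero flux through each wall.

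**Theorem 3.** *For every $r_1>1$ there is $F_0$ with the following property. If $F/\nu>F_0$, then the three-dimensional, axially periodic flow between the cylinders does not have finite gain. The conclusion of Theorem 2(b) holds for this flow.*

*Proof.* Set
$$\Omega=\epsilon(r-1)(r_1-r),\qquad c=\frac2{r_1-1}\int_1^{r_1}r\Omega^2dr>0,$$
$$Y(r)=1-\int_1^r\big(\rho^2(\Omega^2)'(\rho)+c\big)\,d\rho .$$
Integration by parts gives $Y(1)=Y(r_1)=1$. Fix $\epsilon>0$ so small that $Y>0$, and put $w_z=1-\sqrt Y$. Then $w=r\Omega e_\vartheta+w_ze_z$ vanishes on both walls.

Direct calculation gives
$$U\cdot\nabla w+w\cdot\nabla U=-\operatorname{Div}(Fw/r),\qquad\Delta w=\operatorname{Div}S,\qquad\operatorname{Div}(e_z/r)=0 .$$
Hence $\mathcal Lw=\operatorname{Div}\Sigma$ with $\Sigma=\frac Fr(e_z-w)-\nu S$. Moreover,
$$\Sigma\cdot S=\frac Fr\Big(-\frac{Y'}2-r^2\Omega\Omega'\Big)-\nu|S|^2=\frac{Fc}{2r}-\nu|S|^2 .$$
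This is positive on $[1,r_1]$ if $F/\nu>F_0:=\max 2r|S|^2/c$.

The function $S\cdot Z$ is analytic on $[1,r_1]$ and positive at $r=1$, so it has finitely many zeros. Lemma 4 applies. ∎

## 5 Conclusion

The trapping condition can be conservative for a low-dimensional model. For the three-dimensional Navier–Stokes equations in a sheared cube, it gives the exact threshold for robust boundedness and for finite gain. When its value $a^*$ is positive, that value is also the supremum of the growth rates attainable with periodic forcing and nearly uniform strain. Above the threshold, no Lyapunov functional of any degree can therefore certify either property.

The borderline case $\nu=\frac12$ is not decided here. For exactly steady shear, and for the cylinders, we have excluded bounds that are linear in the force. Whether those flows have an unbounded solution with one fixed bounded force, or with no force, remains open.

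## Appendix A. Proof of Lemma 2

Constants may depend on $d_1,d_2,\tau$, but not on $g\in B_{1/5}$. Let $\Pi$ denote averaging in $y_1$. Every stream function below is even under $y\mapsto-y$, so $W$ remains odd.

Let $G(y_2,t)$ be the solution of $G_t=d_2\partial_2^2G$ with initial value $g$. The bound $\|u'\|_\infty\le1.3\,|u|_X$ and the inequality $\cos1>0.54$ give
$$\partial_2G\ge c_0:=\tfrac14e^{-d_2\tau}\qquad\text{for }|y_2|\le1,\ 0\le t\le\tau.\tag{13}$$

**Step 1: approximate rotation.** For an even integer $p$, consider the stream function $(y_1^p+y_2^p)^{2/p}$. It is homogeneous of degree two, so all its nonconstant orbits have the same period. It is also invariant under the quarter turn $(y_1,y_2)\mapsto(-y_2,y_1)$. Its flow over a quarter period is therefore exactly that turn.

Modify this function so that it is constant near the origin, and also near and outside the level curve $y_1^p+y_2^p=\pi^p$. This gives a smooth even function on $\mathbb T^2$. For large $p$ and thin cutoff regions, its flow carries $g(y_1)$ to $g(y_2)$ outside a set of arbitrarily small measure.

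Run this flow within a short time interval $(0,\theta)$, using a smooth bump in time. The inviscid solution is bounded in $H^2$, uniformly in $g$ and $\theta$. By the $L^2$ energy estimate, the solution of (5) differs from it by $O(\theta)$.

Set $\psi=0$ from time $\theta$ until $t_1=\tau/4$. By heat smoothing, for any prescribed $\eta>0$ we can arrange that
$$\|W(t_1)-G(t_1)\|_{H^2}\le\eta,\tag{14}$$
with one stream function for all $g$.

**Step 2: a smooth linear control.** We use null controllability of the heat equation on a compact manifold [19, 20], in the following form. Given a nonempty open set, there is a constant $C$ such that, for $0<\theta\le1$, every $\varphi_0\in L^2$ can be steered to zero in time $\theta$ by a source supported in that set. The source has space-time $L^2$ norm at most $e^{C/\theta}\|\varphi_0\|$. The source of least norm is linear in $\varphi_0$.

Let $\varphi^f=e^{tD}\varphi_0$. Let $\varphi^c$ have the same initial value and be steered to zero by such a source, supported in $[\theta/3,\theta/2]\times\{|y_2|\le\frac14\}$.

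Choose a cutoff $\chi(y_2)$ supported in $|y_2|<1$ and equal to one on $|y_2|\le\frac12$. Choose a smooth function $\chi_0$ equal to one on $(-\infty,\frac13]$ and to zero on $[\frac12,\infty)$. Set
$$\varphi=(1-\chi)\varphi^c+\chi\,\chi_0(t/\theta)\,\varphi^f,\qquad J=\partial_t\varphi-D\varphi .$$
Then $\varphi(0)=\varphi_0$ and $\varphi=0$ for $t\ge\theta/2$. The source $J$ is supported in $[\theta/3,\theta/2]\times\{|y_2|<1\}$.

The function $\varphi^c$ solves the free heat equation near the support of $1-\chi$. Interior estimates therefore give
$$\|J\|_{C^m}+\|\varphi\|_{C^m(t\ge\theta/3)}\le e^{C_m/\theta}\|\varphi_0\|\qquad(m\ge0).\tag{15}$$
If $\varphi_0$ is odd and $\Pi\varphi_0=0$, project $\varphi$ and $J$ onto functions with these two properties. This preserves the equation, the support conditions and the form of (15).

**Step 3: iteration.** Divide $[\tau/4,\tau/2)$ into intervals $[t_n,t_{n+1}]$, $n\ge1$, whose lengths are proportional to $n^{-2}$. On the $n$th interval put
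$$\bar W(t)=e^{(t-t_n)D}\Pi W(t_n),\qquad\epsilon_n=\|(1-\Pi)W(t_n)\| .$$
Take $\varphi$ and $J$ from Step 2, with initial value $(1-\Pi)W(t_n)$ at time $t_n$.

Assume inductively that $\|\bar W-G\|_{H^2}\le2\eta$. For small $\eta$, (13) and the one-dimensional Sobolev inequality give $\partial_2\bar W\ge c_0/2$ on $|y_2|\le1$. Define
$$\psi=-\frac{\partial_1^{-1}J}{\partial_2\bar W}$$
on this strip and $\psi=0$ elsewhere. Here $\partial_1^{-1}$ is the mean-zero antiderivative. The function $\psi$ is smooth and even. By (15) and heat smoothing of $\bar W$,
$$\|\psi\|_{C^m}\le e^{C_mn^2}\epsilon_n,\tag{16}$$
with new constants $C_m$.

By construction, $\nabla^\perp\psi\cdot\nabla\bar W=-J$. The remainder $E=W-\bar W-\varphi$ therefore satisfies
$$\partial_tE+\nabla^\perp\psi\cdot\nabla E-DE=-\nabla^\perp\psi\cdot\nabla\varphi,\qquad E(t_n)=0 .$$
Apply the $L^2$ energy estimate on the first half of the interval. On the second half, $E$ solves the free heat equation and is smoothed. Since $\varphi(t_{n+1})=0$, we obtain
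$$\epsilon_{n+1}\le\|E(t_{n+1})\|_{H^2}\le e^{Cn^2}\epsilon_n^2,\tag{17}$$
where $C$ is independent of $n$ and $\eta$.

We have $\epsilon_1\le\eta$ and $\sum n^22^{-n}=6$. Hence (17) gives
$$\epsilon_n\le(e^{6C}\eta)^{2^{n-1}}.$$
On the next interval, (14) and (17) imply
$$\|\bar W-G\|_{H^2}\le\eta+\sum_{j\le n}e^{Cj^2}\epsilon_j^2\le2\eta,$$
provided $\eta$ is small. This closes the induction.

By (16), every derivative of $\psi$ tends to zero as $t\uparrow\tau/2$. Thus $\psi$ extends smoothly by zero. Since $\epsilon_n\to0$, the function $W(\tau/2)$ is independent of $y_1$. The same is true of $W(\tau)$, and $\|W(\tau)-G(\tau)\|_{H^2}\le2\eta$.

Define $\mathcal Rg=e^{d_2\tau}W(\tau)$. For small $\eta$, it lies within $\delta$ of $P_{d_2\tau}g$ in $X$.

Each step of the iteration depends continuously on its initial value in $L^2$. The maps $g\mapsto e^{(\tau-t_n)D}\Pi W(t_n)$ are therefore continuous into $X$. By (17), they converge uniformly to $g\mapsto W(\tau)$. Hence $\mathcal R$ is continuous. ∎
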